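# Learning Expected Signatures of Martingales: Efficiency and Rates Beyond Root-N

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected signature of a process is usually estimated by averaging the signatures of $N$ observed paths. When the process is a martingale, Lucchese, Pakkanen and Veraart reduce the variance of this average by a constant factor. We determine how much the martingale property is really worth. For an unknown continuous martingale with finite moments, the smallest possible asymptotic variance is the quadratic hedging error of the signature, and one model-free estimator attains it from discrete data. This variance vanishes for complete martingales, so that $N^{-1/2}$ is no longer the right rate. We find the right rate for martingale diffusions with an unknown periodic coefficient of smoothness $s>1$, observed at mesh $h$. In dimension $d\ge3$ the minimax error is of exact order
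$$\sqrt{h/N}+N^{-\frac12-\frac{s+1}{d-2}}.$$
The second term becomes $e^{-\Theta(\sqrt N)}$ for $d=2$ and $e^{-\Theta(N)}$ for $d=1$. These rates hold for independent paths and for a single long trajectory. Without periodicity, the rate under continuous observation is $N^{-1}$ up to logarithms when $s>d/2$.

## 1 Introduction

The signature of a continuous semimartingale $X$ in $\mathbb R^d$ is the family of Stratonovich integrals
$$S^I_t=\int_{0<t_1<\dots<t_j<t}\circ\, dX^{i_1}_{t_1}\cdots\circ dX^{i_j}_{t_j},\qquad I=(i_1,\dots,i_j).$$
Its expectation $\phi=\mathbb E S_1$ plays the role of a moment sequence on path space. Under suitable conditions it determines the law of the process (Chevyrev & Lyons, 2016; Chevyrev & Oberhauser, 2022). It is used in regression on distributions of streams (Lemercier et al., 2021) and in derivative pricing (Lyons et al., 2020).

For a known diffusion, $\phi$ can be computed from a system of PDEs (Ni, 2012). For an unknown process, one averages the signatures of $N$ discretely observed paths. Lucchese, Pakkanen & Veraart (2025), henceforth LPV, proved that this average is consistent and asymptotically normal. Schenck (2026) gave finite-sample bounds. Huber (2026) showed that the average is minimax rate optimal over Gaussian classes with drift. None of these rates is faster than $N^{-1/2}$. With an unknown drift none can be, since the first level already contains a Gaussian mean.

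LPV also noticed that a martingale supplies a free control variate: the outermost integral in $S^I$, taken in the Itô sense. Subtracting a multiple of it lowers the variance by a constant factor. This raises the question of what the best possible correction achieves.

We give two answers. For general continuous martingales, we identify the efficiency bound and attain it (Theorem 2.3). Under an exponential moment condition, the bound is zero for all words exactly when the martingale is complete (Corollary 2.4). Our main result, Theorem 2.6, then gives the minimax rate over a nonparametric class of diffusions, in every dimension and under both sampling schemes of LPV. Each observed increment counts as one independent sample, until the error reaches a floor set by the parts of the state space that no path has visited. A learned martingale correction attains this rate. Theorem 2.10 shows that rates beyond $N^{-1/2}$ persist on the whole space.

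Several ingredients have precedents.

- **Hedging.** The decomposition in Theorem 2.3 is that of Kunita & Watanabe (1967), interpreted as hedging by Föllmer & Sondermann (1986). The perturbations in its lower bound come from Jacod & Yor (1977). Projections are the standard route to efficient estimation of expectations (Brown & Newey, 1998).
- **Monte Carlo with a known law.** Martingale control variates go back to Newton (1994) and Henderson & Glynn (2002). Rates beyond $N^{-1/2}$ appear in Bakhvalov (1959), whose random-sign lower bound we adapt, and in Portier & Segers (2019).
- **Integration with an unknown design.** The closest fast rates are those of Delyon & Portier (2016) and Azaïs et al. (2018). They estimate a Lebesgue integral from exact function values at random points, without a matching lower bound. Here the integrating measure is itself the unknown.
- **Diffusion statistics.** The exponent $d-2$ occurs in invariant measure estimation (Dalalyan & Reiß, 2007; Divol et al., 2024), at rates no faster than $N^{-1/2}$.

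## 2 Theory

We take the time horizon to be $1$ and truncate tensors at a fixed level $k\ge2$, using the Euclidean norm. Write $X_{u,v}=X_v-X_u$, let $S_{u,v}$ be the signature over $[u,v]$, and put $S_t=S_{0,t}$. A superscript $[j]$ denotes level $j$. For a partition $\pi$, the linear interpolation $X^\pi$ has signature $S^\pi$, where
$$S^\pi_v=S^\pi_u\otimes\exp X_{u,v},\qquad [u,v]\in\pi .$$
Repeated spatial indices are summed. Following LPV, the $N$ paths are obtained in one of two ways.

- **(ind)** They are independent copies of $X$ on $[0,1]$.
- **(chop)** They are the consecutive unit blocks of one trajectory on $[0,N]$.

### 2.1 Efficient Estimation for General Martingales

In this subsection sampling is (ind), and words may also contain the letter $0$, with $X^0_t=t$.

**Assumption 2.1.** $X$ is a continuous martingale, and for every $q<\infty$,
$$\|\operatorname{tr}\langle X\rangle_v-\operatorname{tr}\langle X\rangle_u\|_{L^q}\le C_q(v-u),\qquad 0\le u\le v\le1 .$$

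Let $\mathcal M$ be the set of laws on $\Omega=\{\omega\in C([0,1];\mathbb R^d):\omega_0=0\}$ satisfying this assumption. We use the natural filtration, with its usual augmentation.

**Definition 2.2.** For $P\in\mathcal M$, let $\mathcal K\subset L^2(P)$ be the closed subspace of Itô integrals $\int_0^1H\cdot dX$ with $H$ predictable and $\mathbb E\int H^{\mathsf T}d\langle X\rangle H<\infty$. Decompose
$$S^I_1=\phi_I(P)+G_I+R_I,\qquad G_I\in\mathcal K,\quad R_I\perp\mathbb R\oplus\mathcal K .$$
The *hedging error* of the word $I$ is $\sigma_I^2(P)=\mathbb E R_I^2$. We call $P$ *complete* if $L^2(P)=\mathbb R\oplus\mathcal K$.

To construct an estimator, enumerate as $f_1,f_2,\dots$ the functions $e_i\cos\ell$ and $e_i\sin\ell$ on $[0,1]\times\Omega$. Here $e_1,\dots,e_d$ is the standard basis, and $\ell(t,\omega)=q_0t+\sum_rq_r\cdot\omega_{t_r}$ is a finite sum with rational coefficients and times. Define the controls
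$$Z^\pi_j=\sum_{[u,v]\in\pi}f_j(u,X^\pi_{\cdot\wedge u})\cdot X_{u,v}.$$
Put $n=\lceil\sqrt N\rceil$ and $J=\lceil\log N\rceil$. Let $\hat c$ minimize the sum of $(S^{\pi,I}_1-c\cdot Z^\pi)^2$ over the first $n$ paths, among $c\in\mathbb R^J$ with $\|c\|_1\le J$. Set
$$\hat\phi_I=\frac1{N-n}\sum_{r=n+1}^N\big(S^{\pi,I}_1-\hat c\cdot Z^\pi\big)(X^r).\tag{1}$$

**Theorem 2.3.** *Fix $P\in\mathcal M$, a word $I$ and $\delta\in(0,1)$. Let $\mathcal U_\delta$ be the set of $Q\in\mathcal M$ with $Q\ll P$ and $|dQ/dP-1|\le\delta$.*

1. *Any estimators $T_N$, even those based on continuously observed paths, satisfy*
$$\liminf_{N\to\infty}N\sup_{Q\in\mathcal U_\delta}\mathbb E_Q(T_N-\phi_I(Q))^2\ge\sigma_I^2(P).$$
2. *If $\pi=\pi_N$ and $N|\pi_N|\to0$, the estimator (1) satisfies*
$$\limsup_{N\to\infty}N\sup_{Q\in\mathcal U_\delta}\mathbb E_Q(\hat\phi_I-\phi_I(Q))^2\le(1+\delta)\,\sigma_I^2(P).$$
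*Under $P$, moreover, $\sqrt N(\hat\phi_I-\phi_I(P))\to\mathcal N(0,\sigma_I^2(P))$ in law.*

**Corollary 2.4.** *Let $P\in\mathcal M$ satisfy $\mathbb E\exp(c\sup_t|X_t|)<\infty$ for some $c>0$, and let $N|\pi_N|\to0$. Then (1) has $L^2(P)$ error $o(N^{-1/2})$ for every word if and only if $P$ is complete.*

*Proofs.* See Appendix A.2.

### 2.2 Minimax Rates for Martingale Diffusions

When the efficiency bound is zero, it says nothing about the true rate. We now determine that rate for diffusions, with words in the letters $1,\dots,d$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $k$ and the class parameters $s,\Lambda$.

#### 2.2.1 Periodic coefficients

**Assumption 2.5.** Fix $s>1$ and $\Lambda>1$. Let $\mathcal A$ be the set of symmetric matrix fields $a$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $\Lambda^{-1}\le a\le\Lambda$ and Hölder norms $\|a^{ij}\|_{C^s}\le\Lambda$. For an unknown $a\in\mathcal A$, the $\mathbb R^d$-valued process $X$ solves
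$$dX_t=a(X_t)^{1/2}dB_t,$$
and $X_0\in[0,1)^d$ has the invariant law of $X$ modulo $\mathbb Z^d$.

Positions are recorded on $\pi=\{0,h,\dots,1\}$ in each block, where $1/h$ is an even integer. We allow $h=0$, which means continuous observation; sums are then read as integrals. Put $\phi^h(a)=\mathbb E_aS^\pi_1$, so that $\phi^0=\phi$. Define
$$\mathcal R(N,h)=\inf_{T}\sup_{a\in\mathcal A}\big(\mathbb E_a|T-\phi^h(a)|^2\big)^{1/2},$$
where the infimum is over all estimators.

**Theorem 2.6.** *Under either (ind) or (chop), for all $N\ge4$ and all $h$,*
$$\mathcal R(N,h)\asymp\sqrt{h/N}+N^{-\frac12-\frac{s+1}{d-2}}\qquad\text{if }d\ge3,$$
$$\sqrt{h/N}+e^{-CN^{1/d}}\lesssim\mathcal R(N,h)\lesssim\sqrt{h/N}+e^{-cN^{1/d}}\qquad\text{if }d\in\{1,2\}.$$
*Moreover, $|\phi^h(a)-\phi(a)|\lesssim h$. When $Nh\le1$, the same upper and lower bounds hold for the continuous-time target $\phi(a)$.*

*Proof.* See Appendix A.6.

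We describe the optimal estimator. For a tensor-valued function $v$ and $b\in\mathcal A$, write
$$D_iv=\partial_iv+e_i\otimes v,\qquad \mathcal L_b=\tfrac12b^{ij}D_iD_j,\qquad L_b=\tfrac12b^{ij}\partial_i\partial_j .$$
Let $\Phi_b$ solve Ni's equation
$$(\partial_t+\mathcal L_b)\Phi_b=0,\qquad\Phi_b(1,\cdot)=1.\tag{2}$$
Put $\chi_b=\Phi_b(0,\cdot)$. Let $\bar\chi_b$ be its mean under the invariant law of $L_b$, and let $\psi_b$ solve $L_b\psi_b=\bar\chi_b-\chi_b$. The *hedged signature* of a block is
$$\begin{aligned}W_b={}&S^\pi_1-\sum_{[u,v]\in\pi}\big[S^\pi_u\otimes D_i\Phi_b(u,X_u)+\partial_i\psi_b(X_u)\big]X^i_{u,v}\\&+\big[\psi_b(X_1)-\psi_b(X_0)\big]+\Big[h\sum_{[u,v]\in\pi}\chi_b(X_u)-\chi_b(X_0)\Big].\end{aligned}\tag{3}$$

A wrong guess $b$ introduces no bias. Its cost in variance is controlled by the weak Sobolev norm $\|\cdot\|_{-1}$ of $H^{-1}(\mathbb T^d)$.

**Proposition 2.7.** *For $a,b\in\mathcal A$,*
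$$\mathbb E_aW_b=\phi^h(a),\qquad\mathbb E_a|W_b-\phi^h(a)|^2\lesssim\|a-b\|_{-1}^2+h .$$

*Proof.* See Appendix A.4.

In this norm, the quadratic variation reveals $a$ very accurately. Set $r_N=N^{-(s+1)/(d-2)}$ for $d\ge3$, and $r_N=e^{-cN^{1/d}}$ for $d\le2$.

**Proposition 2.8.** *There is an $\mathcal A$-valued estimator $\hat a$, based on the first $\lfloor N/2\rfloor$ blocks, such that*
$$\sup_{a\in\mathcal A}\mathbb E_a\|\hat a-a\|_{-1}^2\lesssim h+r_N^2 .$$

*Proof.* See Appendix A.5.

The estimator in Theorem 2.6 computes $\hat a$, skips one block, and averages $W_{\hat a}$ over the remaining blocks. Its tuning uses $s$ and $\Lambda$.

**Remark 2.9.** For $d\ge3$, a path hits a ball of radius $\varepsilon$ with probability of order $\varepsilon^{d-2}$. The data therefore resolve $a$ down to the scale $\varepsilon=N^{-1/(d-2)}$. The second term in Theorem 2.6 equals $\varepsilon^{s+d/2}$, which is Bakhvalov's rate for randomized integration with $\varepsilon^{-d}$ points.

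#### 2.2.2 The whole space

Let $\mathcal B$ be the set of symmetric matrix fields on $[0,1]\times\mathbb R^d$ such that
$$\Lambda^{-1}\le a\le\Lambda,\qquad\|a^{ij}(t,\cdot)\|_{C^s}\le\Lambda,\qquad|a(t,x)-a(t',x)|\le\Lambda|t-t'|^{1/4}.$$

**Theorem 2.10.** *Let $s>d/2$ and $\Lambda>1$. Observe continuously $N\ge4$ independent solutions of $dX_t=a(t,X_t)^{1/2}dB_t$, $X_0=0$. Then*
$$\frac{(\log N)^{-C}}N\lesssim\inf_T\sup_{a\in\mathcal B}\big(\mathbb E_a|T-\phi(a)|^2\big)^{1/2}\lesssim\frac{(\log N)^C}N .$$

*Proof.* See Appendix A.7.

## 3 Applications

**Brownian motion.** For $I=(1,2,2)$,
$$S^I_1=\int_0^1S_t^{(1,2)}dB^2_t+\frac12\int_0^1B^1_t\,dt .$$
The two terms are uncorrelated, with variances $1/6$ and $1/12$. The plain average thus has asymptotic variance $1/4$, and the optimally weighted LPV correction has $1/12$. The estimator (1) has asymptotic variance $0$, without knowing that the data are Brownian.

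**Stochastic volatility.** Let $d=1$ and $dX=\sqrt V\,dB$, where $V$ is positive, bounded, continuous and independent of $B$. Then $S^{(1,1)}_1=\int X\,dX+\frac12\int V\,dt$, and functions of $V$ are orthogonal to $\mathcal K$. Hence $\sigma_{(1,1)}^2=\frac14\operatorname{Var}\int_0^1V_t\,dt$. If the integrated variance is random, the rate $N^{-1/2}$ cannot be improved.

**Local volatility.** For $d=1$, Theorem 2.10 covers every Lipschitz local volatility that is bounded above and away from zero. Prices of signature payoffs can be learned from $N$ risk-neutral paths with error $N^{-1}$, up to logarithms.

**Periodic media.** Under Assumption 2.5, $2\phi^{[2]}$ is the effective diffusivity of the medium. For $d=3$ and $s=2$, one continuously observed trajectory of length $N$ determines it with minimax error of order $N^{-7/2}$.

## 4 Conclusions

For a continuous martingale, the statistical error of order $N^{-1/2}$ in the expected signature comes entirely from the part of the signature that cannot be hedged. For martingale diffusions that part is absent, and a learned hedge improves the rate itself. We have determined the resulting rate for periodic coefficients. Two cases remain open: the continuous-time target on coarse meshes $h\gg1/N$, and the whole-space rate for $s\le d/2$. We have not studied the numerical cost of the estimators.

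## Appendix A: Proofs of Section 2

We write $\mathbb E_u$ for conditional expectation given the path up to time $u$, and
$$\delta_{u,v}=S_{u,v}-\exp X_{u,v}.$$
We repeatedly use the shuffle identity: a product of signature entries of levels $i$ and $j$ is a linear combination of entries of level $i+j$.

### A.1 A discretization bound

The following lemma is a version of LPV, Theorem 2.8(ii), for a single partition.

**Lemma A.1.** *Under Assumption 2.1, with or without the time letter, for every $2\le q<\infty$,*
$$\|S^{[j]}_{u,v}\|_{L^q}\lesssim(v-u)^{j/2},\qquad\max_{t\in\pi}\|S_t-S^\pi_t\|_{L^q}\lesssim|\pi|^{1/2}.$$
*The constants depend only on $d,k,q$ and the constants in the assumption.*

*Proof.* We have $dS^{[j]}=S^{[j-1]}\otimes dX+\frac12S^{[j-2]}\otimes d\langle X\rangle$. The Burkholder–Davis–Gundy (BDG) and Hölder inequalities give the first bound, for running suprema, by induction on $j$.

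Levels $0$ and $1$ of $\delta_{u,v}$ vanish. Its spatial entries at level $2$ are Lévy areas, which are conditionally centred. All other entries are $O((v-u)^{3/2})$. Hence, in every $L^q$,
$$\delta_{u,v}=O(v-u),\qquad\mathbb E_u\delta_{u,v}=O((v-u)^{3/2}),$$
$$S_{u,v}-1=O((v-u)^{1/2}),\qquad\mathbb E_u(S_{u,v}-1)=O(v-u).$$

Put $\Delta=S-S^\pi$. For $[u,v]\in\pi$, Chen's identity gives
$$\xi_{u,v}:=\Delta_v-\Delta_u=\Delta_u\otimes(S_{u,v}-1)+(S_u-\Delta_u)\otimes\delta_{u,v}.$$
Level $j$ of the right side involves only lower levels of $\Delta_u$. Assume the claim for those levels and all $q$. Then
$$\|\xi^{[j]}_{u,v}\|_{L^q}\lesssim|\pi|^{1/2}(v-u)^{1/2},\qquad\|\mathbb E_u\xi^{[j]}_{u,v}\|_{L^q}\lesssim|\pi|^{1/2}(v-u).$$
Burkholder's inequality gives $\|\sum\xi\|_{L^q}\lesssim\sum\|\mathbb E_u\xi\|_{L^q}+(\sum\|\xi\|_{L^q}^2)^{1/2}$, which closes the induction. ∎

### A.2 Proof of Theorem 2.3 and Corollary 2.4

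> *Sketch of proof.* Tilting $P$ in a direction orthogonal to $\mathcal K$ preserves the martingale property, and the hardest direction is $R_I$. Conversely, the controls span a dense subspace of $\mathcal K$, so least squares removes everything except $R_I$.

Write $F=S^I_1$, $F^\pi=S^{\pi,I}_1$, $R=R_I$ and $\sigma^2=\sigma_I^2(P)$. Constants may depend on $P$ and $I$. Every $Q\in\mathcal U_\delta$ is equivalent to $P$, so $F$ is the same random variable under both laws.

**Lower bound.** We first approximate $R$ by bounded variables orthogonal to $\mathbb R\oplus\mathcal K$. Take a bounded $F'$ and write $F'=\mathbb EF'+\int H\cdot dX+R'$ as in Definition 2.2. Then $\|R'-R\|_{L^2}\le\|F'-F\|_{L^2}$, which can be made arbitrarily small.

Let $\tau$ be the first time that $|\int_0^tH\cdot dX|$ reaches $\ell$, capped at $1$. Since the integral is continuous,
$$g=\mathbb E_\tau R'=\mathbb E_\tau F'-\mathbb EF'-\int_0^\tau H\cdot dX$$
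is bounded. It is centred, and it is orthogonal to $\mathcal K$ because
$$\mathbb E\Big[g\int_0^1H'\cdot dX\Big]=\mathbb E\Big[R'\int_0^\tau H'\cdot dX\Big]=0 .$$
As $\ell\to\infty$, $g\to R'$ in $L^2$.

Assume $\sigma>0$, since otherwise there is nothing to prove. Fix such a $g\neq0$ and $0<\delta'\le\delta$. For $|\theta|\le\delta'/\|g\|_\infty$, put $Q_\theta=(1+\theta g)P$. Orthogonality to $\mathcal K$ makes $X$ a $Q_\theta$-martingale, so $Q_\theta\in\mathcal U_\delta$. We have $\phi_I(Q_\theta)=\phi_I(P)+\theta\,\mathbb E[Rg]$, and the Fisher information per path is at most $\mathbb Eg^2/(1-\delta')$.

Choose a smooth prior supported inside this range of $\theta$, with finite Fisher information $\mathcal J$. By the van Trees inequality (Gill & Levit, 1995), the Bayes risk of $T_N$ is at least
$$\frac{(\mathbb E[Rg])^2}{N\,\mathbb Eg^2/(1-\delta')+\mathcal J}.$$
Let $N\to\infty$, then $\delta'\to0$, and then $g\to R$. This proves part 1.

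**Upper bound.** By the Itô isometry and dominated convergence, $Z_j^\pi$ converges in $L^2(P)$ to $Z_j=\int f_j(t,X_{\cdot\wedge t})\cdot dX$.

The span of the $Z_j$ is dense in $\mathcal K$. Indeed, bounded integrands are dense, and each is indistinguishable from a Borel function of $(t,X_{\cdot\wedge t})$. Our trigonometric functions span a unital algebra that generates the Borel σ-field of $[0,1]\times\Omega$. This algebra is therefore dense in $L^2$ of every finite measure. Apply this to the image of $d\operatorname{tr}\langle X\rangle\,dP$ under $(t,\omega)\mapsto(t,\omega_{\cdot\wedge t})$.

Put $V_Q(c)=\operatorname{Var}_Q(F^\pi-c\cdot Z^\pi)$. The controls are centred under $Q$, so $V_Q$ differs by a constant from $\mathbb E_Q(F^\pi-c\cdot Z^\pi)^2$. The fourth moments of $F^\pi$ and $Z_j^\pi$ are bounded uniformly in $j$, $\pi$ and $Q\in\mathcal U_\delta$. Expand the square into $(J+1)^2$ products. The supremum over $\|c\|_1\le J$ of the difference between the empirical and true mean squares then has expectation $O(J^4n^{-1/2})=o(1)$. Thus, for each fixed finitely supported $c$ and uniformly in $Q$,
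$$\mathbb E_QV_Q(\hat c)\le V_Q(c)+o(1)\le\|dQ/dP\|_\infty\operatorname{Var}_P(F-c\cdot Z)+o(1).\tag{4}$$
By density, the last variance can be made arbitrarily close to $\sigma^2$.

Given the first $n$ paths, (1) has variance $V_Q(\hat c)/(N-n)$. Its bias is $\mathbb E_Q(F^\pi-F)=O(|\pi|^{1/2})=o(N^{-1/2})$ by Lemma A.1. This proves the risk bound.

For the limit law, let $Y=F^\pi-\mathbb EF^\pi-\hat c\cdot Z^\pi-R$ on a fresh path under $P$. It is centred given $\hat c$. Since $Z_j^\pi\in\mathcal K$, (4) gives
$$\mathbb EY^2=\mathbb EV_P(\hat c)-2\mathbb E[F^\pi R]+\sigma^2\to0 .$$
Hence $\hat\phi_I-\phi_I(P)$ equals the average of $R(X^r)$, $r>n$, up to $o(N^{-1/2})$ in $L^2$. The central limit theorem completes the proof. ∎

**Proof of Corollary 2.4.** By part 2, the error for $I$ is $o(N^{-1/2})$ exactly when $R_I=0$. Completeness gives $R_I=0$ for all $I$.

Conversely, the variables $\int_0^1t^m\,dX^i_t$ generate the σ-field of the path and are bounded by $2\sup_t|X_t|$. Every finite subfamily has an exponential moment, so polynomials in these variables are dense in $L^2(P)$. By the shuffle identity, such polynomials are linear combinations of constants and signature entries. If all $R_I$ vanish, the closed space $\mathbb R\oplus\mathcal K$ contains them and so equals $L^2(P)$. ∎

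### A.3 Estimates for periodic diffusions

Let $P_t$ and $p_t(x,y)$ be the semigroup and transition density of $X$ on $\mathbb T^d$. We use the following classical facts, all uniform over $\mathcal A$.

**(P1)** For $t\le1$, $p_t(x,y)+\sqrt t\,|\nabla_xp_t(x,y)|\lesssim G_t(x-y)$, where $G_t$ is the periodized Gaussian density with covariance $Ct\,\mathrm{Id}$ (Friedman, 1964, Chapters 1 and 9).

**(P2)** For $\frac12\le t\le1$, $p_t(x,y)\asymp1$ and $|\nabla_yp_t(x,y)|\lesssim1$. Indeed, the forward equation $\partial_tp=\frac12\partial_i(a^{ij}\partial_jp+(\partial_ja^{ij})p)$ has Hölder coefficients because $s>1$. The Gaussian lower bound (Aronson, 1968) and the interior Schauder gradient estimate (Lieberman, 1996, Chapter IV) therefore apply.

It follows that the invariant density satisfies $\rho\asymp1$ and that $p_1(x,y)\ge c\rho(y)$. Thus $P_1$ is a mixture of the constant kernel $\rho$, with weight $c$, and a Markov kernel preserving $\rho$. It contracts oscillations, and centred functions in $L^2(\rho)$, by the factor $1-c$.

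**(P3)** The spatial derivatives of $\Phi_b$ and $\psi_b$ up to order three are bounded and Hölder continuous, and $\partial_t\Phi_b$ and $\partial_t\nabla\Phi_b$ are bounded. This is the Schauder estimate for $C^{1+\gamma}$ coefficients, with $\gamma=\min(s-1,\frac12)$. It applies level by level to (2), since $\mathcal L_b-L_b$ has order one and raises the tensor level. For $\psi_b$ we take the bounded solution $\int_0^\infty P^b_t(\chi_b-\bar\chi_b)\,dt$.

We normalize the weak norm as
$$\|g\|_{-1}^2=\sum_{l\in\mathbb Z^d}\beta_l|\hat g(l)|^2,\qquad\beta_l=(\lambda+4\pi^2|l|^2)^{-1}.$$
The constant $\lambda\ge1$ is chosen in Appendix A.5 and depends only on the constants in (P2). By duality with $H^1$, multiplication by a Lipschitz function is bounded in this norm.

Finally, Itô's formula reads
$$d\big(S_t\otimes v(t,X_t)\big)=S_t\otimes(\partial_t+\mathcal L_a)v\,dt+S_t\otimes D_iv\,dX^i_t.\tag{5}$$
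The next lemma adds signature weights to the $H^{-1}$ bound for additive functionals familiar from Kipnis & Varadhan (1986).

**Lemma A.2.** *Under Assumption 2.5, for $\tau\le1$ and Hölder continuous tensor-valued $f$ on $[0,\tau]\times\mathbb T^d$,*
$$\mathbb E\Big|\int_0^\tau S_t\otimes f(t,X_t)\,dt\Big|^2\lesssim\sup_t\|f(t,\cdot)\|_{-1}^2 .$$
*The same bound holds without the factor $S_t$.*

*Proof.* We first show that, for continuous $q\ge0$ on $\mathbb T^d$ and $t\le1$,
$$\mathbb E\big[|S_t|^2q(X_t)\big]\lesssim\|q\|_{L^1}.\tag{6}$$
It suffices to take $q$ smooth. Truncate at level $2k$ for this step. By (5), $U(t,x)=\mathbb E_x[S_tq(X_t)]$ is the solution of $\partial_tU=\mathcal L_aU$ with $U(0)=q$. So $U^{[0]}=P_tq$, and for $j\ge1$,
$$U^{[j]}(t)=\int_0^tP_{t-r}\Big[a^{il}e_i\otimes\partial_lU^{[j-1]}(r)+\tfrac12a^{il}e_i\otimes e_l\otimes U^{[j-2]}(r)\Big]dr,$$
with $U^{[-1]}=0$. By (P1), $P_t$ and $\sqrt t\,\nabla P_t$ are bounded on $L^1$. Induction on $j$ gives
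$$\|U^{[j]}(t)\|_{L^1}+\sqrt t\,\|\nabla U^{[j]}(t)\|_{L^1}\lesssim\|q\|_{L^1}.$$
The squared norm in (6) is a linear function of the signature up to level $2k$, and $\rho\lesssim1$. This proves (6).

Now solve $(\partial_t+\mathcal L_a)w=-f$ with $w(\tau)=0$. Since $a$ is Lipschitz and elliptic, integration by parts gives
$$-\tfrac d{dt}\|w\|_{L^2}^2+c\|\nabla w\|_{L^2}^2\le C\|w\|_{L^2}^2+C\|f\|_{-1}^2 .$$
By Gronwall's lemma,
$$\|w(0)\|_{L^2}^2+\int_0^\tau\|w\|_{H^1}^2\,dt\lesssim\sup_t\|f\|_{-1}^2 .$$
By (5), the integral in the statement equals $w(0,X_0)+\int_0^\tau S_t\otimes D_iw\,dX^i_t$. The Itô isometry and (6) prove the first claim. The second follows by applying the first to each entry of $f$ and reading level zero. ∎

### A.4 Proof of Proposition 2.7

The Itô sum in (3) is centred because $X$ is a martingale. The last two brackets are centred by stationarity. Hence $\mathbb E_aW_b=\phi^h(a)$.

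Let $W^0_b$ denote (3) with $h=0$. By (P3), the functions $D_i\Phi_b$, $\partial_i\psi_b$ and $\chi_b$ are bounded and Lipschitz. Lemma A.1 and the Itô isometry therefore give $\|W_b-W_b^0\|_{L^2}\lesssim\sqrt h$.

Apply (5) to $\Phi_b$ and Itô's formula to $\psi_b$. The equations they satisfy give
$$W^0_b=\bar\chi_b+\frac12\int_0^1(a-b)^{ij}(X_t)\big[S_t\otimes D_iD_j\Phi_b(t,X_t)+\partial_i\partial_j\psi_b(X_t)\big]dt .$$
By (P3), the functions $(a-b)^{ij}D_iD_j\Phi_b(t,\cdot)$ and $(a-b)^{ij}\partial_i\partial_j\psi_b$ have $H^{-1}$ norm at most $C\|a-b\|_{-1}$. Lemma A.2 yields
$$\mathbb E_a|W_b-\bar\chi_b|^2\lesssim\|a-b\|_{-1}^2+h,$$
which bounds the variance. ∎

### A.5 Proof of Proposition 2.8

> *Sketch of proof.* We fit a trigonometric polynomial to the realized covariance by stochastic approximation, using one block per step. Up to discretization, the noise in a step is proportional to the current $H^{-1}$ error. At frequency cutoff $K$, about $K^{d-2}$ steps (for $d\ge3$) reduce the error by a fixed factor. Doubling $K$ in stages, as in the nested iteration of multigrid methods, avoids any logarithmic loss.

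For one block, define two measures on $\mathbb T^d$:
$$\mu=h\sum_{u\in\pi\cap[1/2,1)}\delta_{X_u},\qquad\nu=\sum_{u\in\pi\cap[1/2,1)}X_{u,u+h}^{\otimes2}\,\delta_{X_u}.$$
For $h=0$, $\mu$ is the occupation measure of $[\frac12,1]$, and $\nu=a\mu$ is observed through the quadratic variation.

Let $\Pi_K$ be the Fourier projection onto frequencies $|l|_\infty\le K$, and put
$$\kappa(K)=\sum_{|l|_\infty\le K}\frac1{1+|l|^2}\asymp\begin{cases}1,&d=1,\\ \log(2K),&d=2,\\ K^{d-2},&d\ge3.\end{cases}$$
Given a symmetric matrix field $b=\Pi_Kb$ and a new block, update it to
$$b^+=b+\eta\,\Pi_K(\nu-b\mu),\qquad\eta=c_0/\kappa(K).\tag{7}$$

Assume $h\le K^{-2s-2}$. In particular $hK^4\le1$. Write $g=a-b$ and $z=a-\Pi_Ka$, so that $\Pi_Kg=g-z$. Jackson's inequality gives $\|z\|_{L^2}\lesssim K^{-s}$, and hence
$$\|z\|_{-1}\lesssim K^{-s-1},\qquad\|\nabla z\|_{L^2}+K\|z\|_{L^2}\lesssim1.\tag{8}$$
Let $\mathbb E'$ denote expectation given the earlier blocks and the starting point $x$ of the new one. The following steps hold for every $x$, so they cover both (ind) and (chop).

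**Step 1: the mean update.** The measure $\mathbb E'\mu$ has density $m=h\sum_up_u(x,\cdot)$. By (P2), $m\asymp1$ and $|\nabla m|\lesssim1$. Since $a$ is Lipschitz,
$$\mathbb E_uX_{u,u+h}^{\otimes2}=\int_0^hP_ta(X_u)\,dt=h\,a(X_u)+O(h^{3/2}).\tag{9}$$
Therefore $\mathbb E'(\nu-b\mu)=mg+r$, with $\|r\|_\infty\lesssim\sqrt h$.

Put $v=(\lambda-\Delta)^{-1}g$, so that $\|g\|_{-1}^2=\int(\lambda|v|^2+|\nabla v|^2)$. Integration by parts gives
$$\langle g,mg\rangle_{-1}=\int m\big(\lambda|v|^2+|\nabla v|^2\big)+\int\partial_im\,\langle v,\partial_iv\rangle\ge\Big(\inf m-\frac{\|\nabla m\|_\infty}{2\sqrt\lambda}\Big)\|g\|_{-1}^2 .$$
Fix $\lambda$ so large that the bracket is bounded below by a positive constant. By (8) and Young's inequality,
$$\big\langle g,\mathbb E'\Pi_K(\nu-b\mu)\big\rangle_{-1}=\langle g-z,mg+r\rangle_{-1}\ge c_1\|g\|_{-1}^2-CK^{-2s-2}.\tag{10}$$

**Step 2: the noise.** We claim that
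$$\mathbb E'\|\Pi_K(\nu-b\mu)\|_{-1}^2\lesssim\kappa(K)\big(\|g\|_{-1}^2+h\big).\tag{11}$$
Split $\nu-b\mu=(\nu-a\mu)+g\mu$. The first part vanishes if $h=0$. Otherwise, by (9), each of its Fourier coefficients is a sum of $1/(2h)$ martingale differences of $L^2$ size $O(h)$, plus a term $O(\sqrt h)$. Its contribution to (11) is therefore $O(\kappa(K)h)$.

The $l$-th coefficient of $g\mu$ is $\int f_l\,d\mu$, where $f_l(y)=g(y)e^{-2\pi\mathrm i\,l\cdot y}$. By (P2), the conditional law of the torus path on $[\frac12,1]$ is at most $C$ times its stationary law. Under the stationary law, (P1) and the inequality $\|f(\cdot+y)-f\|_{L^2}\le|y|\,\|\nabla f\|_{L^2}$ give
$$\mathbb E|f(X_t)-f(X_u)|^2\lesssim|t-u|\,\|\nabla f\|_{L^2}^2 .$$
Compare the Riemann sum $\int f_l\,d\mu$ with the time integral, and apply Lemma A.2 to the latter. This gives
$$\mathbb E'\Big|\int f_l\,d\mu\Big|^2\lesssim\|f_l\|_{-1}^2+h\|\nabla f_l\|_{L^2}^2 .$$
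For $|l|_\infty\le K$, the decomposition $g=\Pi_Kg+z$ and (8) show that $\|\nabla f_l\|_{L^2}\lesssim K^2\|g\|_{-1}+1$. Since $hK^4\le1$, the second term is $O(\|g\|_{-1}^2+h)$, as (11) requires.

It remains to bound
$$\sum_{|l|_\infty\le K}\beta_l\|f_l\|_{-1}^2=\sum_{j\in\mathbb Z^d}|\hat g(j)|^2\sum_{|l|_\infty\le K}\beta_l\beta_{j-l}.\tag{12}$$
From $|j|^2\le2|l|^2+2|j-l|^2$ we get
$$\beta_l\beta_{j-l}\le2\beta_j(\beta_l+\beta_{j-l}).$$
Separating the terms with $|j-l|_\infty\le K$ from the others shows that
$$\sum_{|l|_\infty\le K}\beta_{j-l}\lesssim\kappa(K)+K^{d-2}\lesssim\kappa(K).$$
Hence (12) is at most $C\kappa(K)\|g\|_{-1}^2$. This proves (11).

**Step 3: iteration.** Expand $\|a-b^+\|_{-1}^2$ and use (10) and (11). For $c_0$ small enough,
$$\mathbb E'\|a-b^+\|_{-1}^2\le(1-c_1\eta)\|a-b\|_{-1}^2+C\eta K^{-2s-2}.\tag{13}$$

Start from $b=0$. In stage $j=0,1,\dots$, apply (7) with $K=2^j$ to the next $n_j=\lceil A\kappa(2^j)\rceil$ blocks. Here $A$ is chosen so that $e^{-c_1c_0A}\le2^{-2s-3}$. Let $E_j$ be the value of $\mathbb E\|a-b\|_{-1}^2$ after stage $j$, with $E_{-1}=\|a\|_{-1}^2$. By (13),
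$$E_j\le2^{-2s-3}E_{j-1}+C2^{-j(2s+2)},\qquad\text{so}\qquad E_j\lesssim2^{-j(2s+2)}.$$

Stop at the largest $J$ such that
$$h\le2^{-J(2s+2)}\qquad\text{and}\qquad\sum_{j\le J}n_j\le\lfloor N/2\rfloor .$$
If there is no such $J$, then $N$ is bounded and the claim is trivial. If the first condition fails at $J+1$, then $E_J\lesssim h$. If the second fails at $J+1$, then $N\lesssim J+1$, $N\lesssim(J+1)^2$ or $N\lesssim2^{J(d-2)}$, for $d=1$, $d=2$ or $d\ge3$ respectively. In each case $E_J\lesssim r_N^2$.

Finally, $\mathcal A$ is convex and compact in the uniform norm, hence closed in $H^{-1}$. Let $\hat a$ be the $H^{-1}$ projection of $b$ onto $\mathcal A$. Then $\|\hat a-a\|_{-1}\le\|b-a\|_{-1}$. ∎

### A.6 Proof of Theorem 2.6

> *Sketch of proof.* The upper bound combines the two propositions. For the lower bound we use time changes of Brownian motion, for which one entry of the expected signature is an explicit function of a spatial integral. We then hide random signs in balls that the data do not visit.

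#### A.6.1 Upper bound

Fix $b\in\mathcal A$. Under stationarity, the Markov property and the contraction in (P2) bound the covariance of two copies of $W_b$ that are $r\ge1$ blocks apart by $(1-c)^{r-1}\mathbb E|W_b-\phi^h|^2$. By Proposition 2.7, the average of $W_b$ over at least $N/4$ consecutive blocks has mean squared error at most
$$CN^{-1}\big(\|a-b\|_{-1}^2+h\big).\tag{14}$$
The same bound holds for independent blocks.

Now condition on the blocks used to compute $\hat a$. Under (ind), the law of the remaining blocks is unchanged. Under (chop), the position after the skipped block has density $p_1(x,\cdot)\lesssim\rho$. The conditional law of the remaining blocks, modulo $\mathbb Z^d$, is then at most $C$ times their stationary law. So (14) applies conditionally with $b=\hat a$. Proposition 2.8 gives mean squared error $O(N^{-1}(h+r_N^2))$. ∎

#### A.6.2 The continuous-time target

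Telescoping and the Markov property give
$$\phi-\phi^h=\sum_{[u,v]\in\pi}\mathbb E\big[S^\pi_u\otimes\delta_{u,v}\otimes\Phi_a(v,X_v)\big].$$
By (P3),
$$\Phi_a(v,X_v)=\Phi_a(v,X_u)+\partial_i\Phi_a(v,X_u)X^i_{u,v}+O(|X_{u,v}|^2).$$
Up to $O(h^2)$ in $L^2$, the tensor $\delta_{u,v}\otimes\Phi_a(v,X_v)$ is therefore a linear combination of entries of
$$\delta^{[2]}_{u,v},\qquad\delta^{[3]}_{u,v},\qquad\delta^{[2]}_{u,v}X^i_{u,v},$$
with bounded coefficients known at time $u$. The first is conditionally centred. By the shuffle identity, the other two are linear in $S^{[3]}_{u,v}$, and
$$\mathbb E_uS^{[3]}_{u,v}=\frac12\,\mathbb E_u\int_u^vX_{u,t}\otimes\big(a(X_t)-a(X_u)\big)dt=O(h^2).$$
Summing over the $1/h$ intervals gives $|\phi-\phi^h|\lesssim h$. If $Nh\le1$, then $h\le\sqrt{h/N}$, so the upper bound transfers to $\phi$. ∎

#### A.6.3 Lower bound

We use only the entry $\phi_{(1,1)}=\frac12\mathbb E(X^1_{0,1})^2$, which is the same for $\phi$ and $\phi^h$.

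**The mesh term.** For $h>0$, compare $a=\mathrm{Id}$ with $a=(1+c\sqrt{h/N})\,\mathrm{Id}$. Both have uniform invariant law, and the data contain $N/h$ independent Gaussian increments. The Kullback–Leibler divergence is $O(c^2)$, while the targets differ by $\frac c2\sqrt{h/N}$. For small $c$, Le Cam's two-point bound gives $\mathcal R\gtrsim\sqrt{h/N}$.

**The coverage term.** We may give the estimator the continuous paths. Divide $\mathbb T^d$ into cubes $Q$ of side $\varepsilon$, with $1/\varepsilon$ an integer at least $2$. Let $B_Q$ be the closed ball of radius $\varepsilon/4$ about the centre $x_Q$ of $Q$. Fix a nonzero smooth $\vartheta\ge0$ supported in $\{|x|<1/4\}$. For signs $\omega=(\omega_Q)$, set
$$f_\omega(x)=1+c\,\varepsilon^s\sum_Q\omega_Q\,\vartheta\Big(\frac{x-x_Q}\varepsilon\Big),\qquad a_\omega=\frac{\mathrm{Id}}{f_\omega},$$
$$\theta_\omega=\int f_\omega=1+c'\varepsilon^{s+d}\sum_Q\omega_Q .$$
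For small $c$, independent of $\varepsilon$, we have $a_\omega\in\mathcal A$ and $\frac12\le f_\omega\le2$. The invariant density is $f_\omega/\theta_\omega$, so
$$\phi_{(1,1)}(a_\omega)=\frac1{2\theta_\omega}.$$
An estimator of this entry, clipped to $[\frac14,1]$, yields an estimator $\hat\theta$ of $\theta_\omega$ with at most eight times its error. It suffices to bound the error of $\hat\theta$ from below.

Let $n_0$ be the number of independent starting points: $N$ under (ind) and $1$ under (chop). Under the finite measure $\theta_\omega^{n_0}\mathbb P_\omega$, each of them has the unnormalized density $f_\omega$. Let $U$ be the set of cubes whose balls the data never visit.

For a fixed set $U_0$, the restriction of $\theta_\omega^{n_0}\mathbb P_\omega$ to $\{U=U_0\}$ does not depend on the signs in $U_0$. Indeed, these signs change $f_\omega$ only inside the corresponding balls. The law of a diffusion stopped on hitting those balls depends only on the coefficient outside them.

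For any real number $y$, the average of $(y-\theta_\omega)^2$ over the signs in $U_0$ is at least $(c'\varepsilon^{s+d})^2|U_0|$. Summing over $U_0$ and the other signs gives
$$\sum_\omega\theta_\omega^{n_0}\,\mathbb E_\omega(\hat\theta-\theta_\omega)^2\ge(c'\varepsilon^{s+d})^2\sum_\omega\theta_\omega^{n_0}\,\mathbb E_\omega|U| .$$
Consequently
$$\mathcal R^2\gtrsim\varepsilon^{2s+d}q_\varepsilon,\qquad q_\varepsilon=\min_{\omega,Q}\mathbb P_\omega(Q\in U).\tag{15}$$

Under $a_\omega$, the process is a Brownian motion run at speed at most $2$, with starting density in $[\frac14,4]$. Let $v_\varepsilon<1$ be the probability that Brownian motion on $\mathbb T^d$, started uniformly, hits $B_Q$ by time $2$. Under (ind),
$$q_\varepsilon\ge\max\big\{1-4v_\varepsilon,\tfrac14(1-v_\varepsilon)\big\}^N .$$
Under (chop), let $\mathsf K$ be the time-$2$ transition operator of Brownian motion killed on $B_Q$. It is self-adjoint and positive semidefinite on $L^2(\mathbb T^d)$. Jensen's inequality for its spectral measure gives
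$$q_\varepsilon\ge\tfrac14\langle1,\mathsf K^N1\rangle\ge\tfrac14\langle1,\mathsf K1\rangle^N=\tfrac14(1-v_\varepsilon)^N .$$

The probability $v_\varepsilon$ is at most the expected volume of the Wiener sausage of radius $\varepsilon/4$ at time $2$. This volume is $O(\varepsilon^{d-2})$ for $d\ge3$ and $O(1/\log(1/\varepsilon))$ for $d=2$ (Spitzer, 1964). Choose $\varepsilon$ as follows, with $C$ large.

- For $d\ge3$, take $1/\varepsilon=\lceil CN^{1/(d-2)}\rceil$. Then $v_\varepsilon\le1/(8N)$ and $q_\varepsilon\gtrsim1$.
- For $d=2$, take $1/\varepsilon=\lceil e^{C\sqrt N}\rceil$. Then $v_\varepsilon\le1/(8\sqrt N)$ and $q_\varepsilon\gtrsim e^{-\sqrt N}$.
- For $d=1$, take $\varepsilon=\frac12$. Then $q_\varepsilon\ge e^{-CN}$.

Substitute these choices in (15). For $d\ge3$, use $\frac{2s+d}{d-2}=1+\frac{2(s+1)}{d-2}$. This gives the stated lower bounds. ∎

### A.7 Proof of Theorem 2.10

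> *Sketch of proof.* Any coefficient that reproduces the observed quadratic variations is accurate on a fresh path, and so provides a good hedge. The lower bound changes the coefficient just beyond the region that $N$ paths can be expected to reach.

**Upper bound.** Let $n=\lfloor N/2\rfloor$. The quadratic variations reveal $a(t,X^r_t)$ for all $t$ and $r\le n$. Choose $\hat a\in\mathcal B$ agreeing with these values. A measurable choice exists because $\mathcal B$ is compact for locally uniform convergence.

Schauder estimates, applied level by level to (2) on $\mathbb R^d$, bound $\Phi_{\hat a}$ and its first two spatial derivatives uniformly. Over the remaining paths, average
$$W=S_1-\int_0^1S_t\otimes D_i\Phi_{\hat a}\,dX^i_t=\Phi_{\hat a}(0,0)+\frac12\int_0^1(a-\hat a)^{ij}S_t\otimes D_iD_j\Phi_{\hat a}\,dt,$$
where the equality is (5). This estimator is unbiased given $\hat a$. Its mean squared error is at most
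$$\frac CN\int_0^1\mathbb E\big[|S_t|^2\,|a-\hat a|^2(t,X_t)\big]dt,\tag{16}$$
where $X$ is a fresh path.

Fix $t$. Let $\mu_t$ be the law of $X_t$, and put $g=(a-\hat a)(t,\cdot)$. The exponential martingale inequality gives $\mu_t(|x|>L)\lesssim1/N$ for $L=C\sqrt{\log N}$.

On $\{|x|\le L\}$, the Hölder ball containing $g$ has a uniform $\epsilon$-net of size $M$, where $1+\log M\lesssim L^d\epsilon^{-d/s}$ for $\epsilon\le C$ (Kolmogorov & Tikhomirov, 1959). Let $g'$ be a net point within $\epsilon$ of $g$. Inside this ball, the set $\{|g'|>\epsilon\}$ contains $\{|g|>2\epsilon\}$. It contains none of the points $X^1_t,\dots,X^n_t$, since $g$ vanishes there.

Among $M$ fixed sets, the probability that one of measure greater than $y$ contains no sample point is at most $\min(1,Me^{-ny})$. Integrating in $y$ gives
$$\mathbb E\,\mu_t\big(|x|\le L,\ |g|>2\epsilon\big)\le\frac{1+\log M}n\lesssim\frac{L^d\epsilon^{-d/s}}N .$$
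Since $g$ is bounded and $d/s<2$, integration against $\epsilon\,d\epsilon$ yields $\mathbb E|g(X_t)|^2\lesssim L^d/N$.

The BDG constant in $L^q$ is $O(q)$ and $a$ is bounded, so $\|S_t\|_{L^q}\lesssim q^k$. Apply Hölder's inequality with exponent $q=\log N$ to (16). The result is at most
$$CN^{-1}q^{2k}(L^d/N)^{1-1/q}\lesssim N^{-2}(\log N)^C .$$

**Lower bound.** Now put $L=\sqrt{2\log(2N)}$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $c$, both
$$a_0=\mathrm{Id}\qquad\text{and}\qquad a_1(x)=\big(1+cL^{-s}\vartheta(L(x_1-L))\big)\mathrm{Id}$$
belong to $\mathcal B$. The two diffusions agree in law until their first coordinate reaches $L$. For one path this happens with probability at most $e^{-L^2/2}=1/(2N)$. The laws of the two samples are thus within total variation distance $1/2$.

Under $a_1$, the first coordinate reaches $L$ before time $1-L^{-2}$ with the same probability as Brownian motion. By the reflection principle, this probability is $\gtrsim L^{-1}e^{-L^2/2}$. The coordinate then evolves as a Brownian motion run at speed between $1$ and $2$. By scaling, it spends expected time $\gtrsim L^{-2}$ above $L+1/L$ during the next $L^{-2}$ units of time. Hence
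$$\phi_{(1,1)}(a_1)-\phi_{(1,1)}(a_0)=\frac12\,\mathbb E_{a_1}\int_0^1\big(a_1^{11}(X_t)-1\big)dt\gtrsim N^{-1}L^{-s-3}.$$
Le Cam's two-point bound completes the proof. ∎
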